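# The Worst-Case Cost of Generable Set Expansion: a Golden-Ratio Threshold at Fixed Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Active Flow Expansion (ActFlow) enlarges the set of designs that a flow model can generate by sending uncertain designs to a verifier. Its analysis assumes logistic feedback and a sampler that maximizes kernel uncertainty up to a factor $\alpha$. For information gain $\gamma_n\le n^a$ and a fixed ridge parameter in the uncertainty, it guarantees coverage of the $\epsilon$-reachable valid set when $a<1/2$. We determine how far this guarantee can be improved in the worst case over kernels and such samplers, for $\alpha>1$, small $\epsilon$, and any model update that keeps the seed set generable. At fixed ridge, the threshold is the inverse golden ratio $\varphi=(\sqrt5-1)/2$. For $a<\varphi$, the optimal number of queries is of order $(\alpha/\epsilon)^{2(1+a)/(1-a-a^2)}$, with no logarithmic gap. For $a>\varphi$, no finite number suffices: uncertainty can vanish uniformly while the labels say nothing about where to expand. For $a\ne\varphi$, tuning the ridge to the accuracy gives the optimal order $(\alpha/\epsilon)^{2(1+a)/(1-a)}$. The lower bounds use a constructed kernel and a deterministic sampler that does not know the validity score.

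| | Exponent of $(\alpha/\epsilon)^2$ | $a=\frac13$ | $a=\frac12$ | $a=\frac23$ |
|---|---|---|---|---|
| Bound of [1], fixed ridge and reachability depth | $1/(1-2a)$ for $a<\frac12$ | $3$ | no bound | no bound |
| **Optimal, fixed ridge** | $(1+a)/(1-a-a^2)$ for $a<\varphi$ | $12/5$ | $6$ | impossible |
| **Optimal, tuned ridge** | $(1+a)/(1-a)$ for $a\neq\varphi$ | $2$ | $3$ | $5$ |

*Table 1: Worst-case number of verifier queries when $\gamma_n\le n^a$ and $\alpha>1$.*

## 1 Introduction

De Santi et al. [1] measure a generative model by its *generable set*, the region where its density is at least a level $\tau$. Their method, ActFlow, alternates between generating an uncertain design, verifying it, and fine-tuning. They prove that the generable set comes to contain the valid designs reachable from a seed. For a fixed reachability depth, their condition on the number $T$ of queries is
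$$T\gtrsim(\alpha\gamma_T/\epsilon)^2 .$$

**The squared information gain.** This condition cannot be met once $\gamma_T$ grows like $\sqrt T$. There is reason to suspect that the square is an artifact. In kernel regression, exact uncertainty sampling has pointwise error of order $\sqrt{\gamma_T/T}$ [2], which vanishes for any sublinear $\gamma_T$. That argument, however, needs queries that are independent of the labels. A model fine-tuned on its own verified samples has no such independence. We therefore ask:

> *How many queries does expansion need if all we know about the sampler is that it nearly maximizes uncertainty?*

**Our contributions.** We work in the feedback and sampler model of [1], in the worst case over kernels with $\gamma_n\le n^a$, for small $\epsilon$ and updates that keep the seed generable.

- For $\alpha>1$ and $a<\varphi$, we find the optimal query count up to constants, jointly in $\alpha$, $\epsilon$ and the ridge. At fixed ridge this improves the exponent of [1] and extends its range from $1/2$ to $0.618\ldots$
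- For $\alpha>1$, $a>\varphi$ and fixed ridge, we give an instance on which no update achieves the guarantee at any time.
- For $\alpha>1$ and $a\neq\varphi$, we find the best rate obtainable by tuning the ridge.
- We show that exact maximization over the generable set meets the same obstruction, if the update must certify validity and fine-tuning may add designs near the certified set.

## 2 From an Expansion Guarantee to a Query Complexity

We use the model of [1] with RKHS norm bound $1$, and identify each design with its kernel feature. All sets and maps are taken to be measurable.

### 2.1 Instances and feedback

An *instance* consists of:

- a compact subset $\mathcal Z$ of the unit ball of a separable Hilbert space, with a metric $d$ and a finite measure $\mathrm{vol}$;
- a seed $S_0\subseteq\mathcal Z$ of positive volume;
- constants $h\in(0,1)$, $L_g$ and $\bar Z$.

Querying $z$ returns a label $y\sim\mathrm{Bernoulli}(s(g(z)))$, where $s$ is the sigmoid and $g=\langle\theta,\cdot\rangle$ is the unknown score. The valid set is $\Omega_*=\{z:s(g(z))\ge h\}$. A score is *compatible* if $\|\theta\|\le1$, $g$ is $L_g$-Lipschitz, $\int e^g\,d\mathrm{vol}\le\bar Z$ and $S_0\subseteq\Omega_*$. We consider instances that have a compatible score.

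The set to be covered is $\bar R_\epsilon=\bigcup_{H\ge1}R_\epsilon^H(S_0)$, where
$$R_\epsilon(S)=\{z:\ \exists z'\in S,\ \ s(g(z'))-\tfrac14L_g\,d(z,z')-\epsilon\ge h\}.$$

After queries $z_1,\dots,z_t$, and for a ridge $\lambda\ge1$ (written $\lambda\kappa$ in the analysis of [1]), put
$$G_t=\sum_{i\le t}z_iz_i^\top,\qquad V_t=I+G_t/\lambda,\qquad \sigma_t(z)=\|z\|_{V_t^{-1}} .$$
This is the usual posterior standard deviation. It is a norm on the Hilbert space and is nonincreasing in $t$. The information gain is $\gamma_n=\max_{z_1,\dots,z_n\in\mathcal Z}\frac12\log\det(I+G_n)$.

### 2.2 Update rules and samplers

Let $\tau=h/((1-h)\bar Z)$, the largest level allowed in the theorem of [1].

**Definition 1 (Rules and samplers).** An *update rule* maps the history after $t$ queries, possibly at random, to a probability density $p_t$ whose generable set $\Omega_t=\{p_t\ge\tau\}$ contains $S_0$. A sampler is *$\alpha$-admissible* if its queries always satisfy
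$$z_{t+1}\in\Omega_t,\qquad \alpha\,\sigma_t(z_{t+1})\ge\sup_{z\in\Omega_t}\sigma_t(z).$$

Admissibility is the oracle assumption of [1]. The inclusion $S_0\subseteq\Omega_t$ holds in their analysis. Without it, a rule could shrink the model in order to dictate the queries.

**Definition 2 (Query complexity).** $T^\star=T^\star(a,\alpha,\lambda,\epsilon,\delta)$ is the least $T$ with the following property. Every instance with $\gamma_n\le n^a$ for all $n$ has an update rule such that
$$\Pr[\bar R_\epsilon\subseteq\Omega_T]\ge1-\delta$$
for every compatible score and every $\alpha$-admissible sampler. If there is no such $T$, then $T^\star=\infty$.

## 3 Algorithm: Recalibrated Certification

Our upper bound keeps the estimator and the sampler of [1]. It changes the confidence multiplier, and it repeats the certification step until nothing more can be added. Let $\kappa=1/s'(1)$, and let $C_\delta$ be the constant from Lemma A.2.

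**Algorithm 1.** Given a budget $T\ge\lambda$, set
$$\Lambda=\max\{\lambda,\,T^{a/(1+a)}\},\qquad\beta^2=C_\delta\Lambda/\lambda,\qquad A_{-1}=S_0 .$$
For $t=0,\dots,T$:

1. Let $\hat g_t=\langle\hat\theta_t,\cdot\rangle$, where $\hat\theta_t$ minimizes the logistic loss on the first $t$ labels plus $\frac{\lambda}{2\kappa}\|\cdot\|^2$ over the unit ball.
2. Let $A_t$ be the smallest superset of $A_{t-1}$ that is closed under the implication
$$z'\in A_t,\quad s(\hat g_t(z'))-\beta\sigma_t(z')-\tfrac14L_g\,d(z,z')\ge h\quad\Longrightarrow\quad z\in A_t. \tag{1}$$
3. Let $p_t$ be uniform on $A_t$ if $\mathrm{vol}(A_t)\le1/\tau$, and uniform on $S_0$ otherwise.
4. If $t<T$, obtain the next query from the sampler and verify it.

The proof uses step 3 only through $A_t\subseteq\Omega_t$. Any generative update with this property can replace it.

## 4 Tight Bounds for Generable Set Expansion

Write $N=(\alpha/\epsilon)^2$. Note that $\varphi$ is the positive root of $1-a-a^2$.

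**Theorem 1 (Optimal number of verifier queries).** Fix $a\in(0,1)$, $\alpha_0>1$ and $\delta\in(0,1/3]$. There are $c,C,\epsilon_0>0$, depending only on these, such that the following hold for all $\alpha\ge\alpha_0$, $\lambda\ge1$ and $0<\epsilon\le\epsilon_0$.

1. If $a<\varphi$, then $T^\star$ lies between $c$ and $C$ times
$$\max\Big\{\lambda N^{\frac1{1-a}},\ \big(N/\lambda^a\big)^{\frac{1+a}{1-a-a^2}}\Big\}.$$
2. If $a>\varphi$ and $\lambda\le cN^{a/(1-a)}$, then $T^\star=\infty$.
3. For every $a$, $T^\star\ge c\lambda N^{1/(1-a)}$. If $\lambda\ge CN^{a/(1-a)}$, then also $T^\star\le C\lambda N^{1/(1-a)}$.

The lower bounds already hold for covering the one-step set $R_\epsilon(S_0)$, with failure probability at least $0.45$. For each choice of parameters they use one instance and one deterministic sampler. The sampler does not depend on the score, and the update rule may know it.

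**Corollary 2 (Best ridge).** Under the same conditions, if $a\ne\varphi$, then $\inf_{\lambda\ge1}T^\star$ is of order $N^{(1+a)/(1-a)}$.

**Where the golden ratio comes from.** We outline the lower bound for $\lambda=1$; the proof is in Appendix B. One coordinate of $\theta$ decides which of two exits from the seed is valid. Decoy designs keep the largest variance at least of order $t^{a-1}$. To each decoy the sampler adds a small *payload*, which mixes the decisive coordinate with one carrying an unknown random sign. It chooses the mixture so that the two effects cancel under the current posterior.

The labels then reveal nothing about the exit. Yet the mixture changes as the posterior moves, so the Gram matrix gains a constant amount of precision on the decisive coordinate per sign. Admissibility at time $t$ therefore requires about $D=t^{1-a}/N$ signs.

Each sign is used about $t/D$ times, so it must shift the score by $\sqrt{D/t}$. The information gain limits its squared feature length to $D^{1-1/a}$. The signs in use around time $t$ thus cost a squared norm of
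$$D^{1+1/a}/t\ \propto\ t^{(1-a-a^2)/a}.$$
Below $\varphi$, this cost eventually exceeds the norm bound. Above $\varphi$, it is summable over dyadic times.

**From approximate to exact maximization.** In [1], fine-tuning may add designs within a fixed distance $\varrho$ of the certified set. This freedom can replace the slack in $\alpha$.

A *certifier* maps histories to sets $A_t\supseteq S_0$. A *$\varrho$-tracking process* chooses the densities and the queries. Whenever $A_t\subseteq\Omega_*$, it must satisfy $A_t\subseteq\Omega_t\subseteq\{z:d(z,A_t)<\varrho\}$ and query an exact maximizer of $\sigma_t$ on $\Omega_t$. The certifier is *$\delta$-sound* if $\Pr[\exists t:A_t\not\subseteq\Omega_*]\le\delta$ for every compatible score and every such process.

**Theorem 3 (Exact local maximization).** Fix $a\in(0,1)$ and $\varrho>0$. Let $\lambda\geq1$, $\epsilon\le\epsilon_0$, and let $T_1\le\infty$ be the lower bound of Theorem 1 at $\alpha=2$, with constants now depending on $a$ and $\varrho$. There are an instance with $\gamma_n\le n^a$, a compatible score and a $\varrho$-tracking process with the following property. For every $\delta$-sound certifier, with probability at least $0.95-2\delta$,
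$$A_t=S_0\quad\text{and}\quad R_\epsilon(S_0)\not\subseteq\Omega_t\qquad\text{for all }t\le T_1 .$$

## 5 Related Work

**Expansion and safe exploration.** The analysis in [1] combines the reachability argument of Sui et al. [3] with the logistic confidence sequences of Pásztor et al. [4]. Prajapat et al. [5] observe that a single round of low uncertainty implies full exploration, which we use to remove the dependence on $H$. Both [1] and [5] need the squared confidence multiplier times $\gamma_T$ to grow sublinearly. We are not aware of an earlier lower bound for the sampler model of [1].

**Regularization in kernel bandits.** Whitehouse, Wu and Ramdas [6] improve the analysis of GP-UCB by letting the ridge grow with the horizon. Our choice of $\Lambda$ is their balance, applied in the analysis alone. The upper bound in Corollary 2 is essentially their argument transferred to this setting.

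**Lower bounds under adaptive sampling.** Vakili, Scarlett and Javidi [7] asked whether adaptivity must widen kernel confidence intervals. Khamaru et al. [8] prove a lower bound of this kind for linear regression. Lattimore [9] answers the question in continuous time, and Hu and Simchi-Levi [10] answer it in discrete time, in the worst case over kernels. The idea of choosing covariates to cancel a running estimate comes from this line of work, particularly [9], and Lemma B.3 is a logistic version of it.

Those results allow an arbitrary adaptive design and compare the error with $\sigma_t$. Here every query must nearly maximize $\sigma_t$, which forces $\sigma_t$ to zero at a polynomial rate. Our contribution is to determine how long the cancellation can continue under that constraint. Ma and Scarlett [11] give general regret lower bounds in terms of $\gamma_T$, for learners that choose their own queries.

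## 6 Conclusion

At fixed ridge, the worst-case guarantee of [1] extends to all $a<\varphi$ and to no $a>\varphi$. Above the threshold, a better estimator cannot help, but a ridge of order $(\alpha/\epsilon)^{2a/(1-a)}$ in the sampler's uncertainty restores a polynomial rate.

Our lower bounds concern guarantees that see the kernel only through its information gain and the sampler only through admissibility. They do not show failure for a standard kernel such as Matérn, or for a particular trained flow. We also do not decide whether $T^\star$ is finite at fixed ridge when $a=\varphi$.

## Appendix A: Analysis of Recalibrated Certification

We use the self-normalized inequality of Abbasi-Yadkori, as stated in [6, Theorem 1], for $\frac12$-subgaussian noise. Let $W_t=\sum_{i\le t}(y_i-s(g(z_i)))z_i$. For any predictable queries and fixed $\Lambda>0$, with probability at least $1-\delta$,
$$\|W_t\|^2_{(G_t+\Lambda I)^{-1}}\le\tfrac14\log\det(I+G_t/\Lambda)+\tfrac12\log(1/\delta)\qquad\text{for all }t. \tag{2}$$

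**Lemma A.1 (Changing the ridge).** If $\gamma_n\le n^a$ for all $n$ and $1\le\Lambda\le T$, then $\log\det(I+G_T/\Lambda)\le12(T/\Lambda)^a$.

*Proof.* Let $n=\lceil T/\Lambda\rceil$. Start from $B=I$ and, $n$ times, add $zz^\top$ for the $z\in\{z_1,\dots,z_T\}$ that maximizes $\|z\|^2_{B^{-1}}$. Let $v\le 1$ be the maximum at the end. The successive maxima are nonincreasing, so
$$nv\le2n\log(1+v)\le2\log\det B\le4\gamma_n .$$
Hence
$$\log\det(I+G_T/\Lambda)\le\log\det(B+G_T/\Lambda)\le\log\det B+\operatorname{tr}(B^{-1}G_T)/\Lambda\le2\gamma_n+nv\le6\gamma_n .$$
Finally, $n\le2T/\Lambda$. ∎

**Lemma A.2 (Calibration).** There is a constant $C_\delta$, depending only on $\delta$, such that on the event (2), Algorithm 1 satisfies $|s(\hat g_t(z))-s(g(z))|\le\beta\sigma_t(z)$ for all $z$ and all $t\le T$.

*Proof.* Put $\Delta=\hat\theta_t-\theta$. The logistic loss has second derivative at least $1/\kappa$ on $[-1,1]$. Comparing the objective at $\hat\theta_t$ and at $\theta$ gives $\|\Delta\|_{G_t}^2\le2\kappa\langle W_t,\Delta\rangle+\lambda$. Since $\|\Delta\|\le2$ and $\lambda\le\Lambda$,
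$$\|\Delta\|^2_{G_t+\Lambda I}\le2\kappa\|W_t\|_{(G_t+\Lambda I)^{-1}}\|\Delta\|_{G_t+\Lambda I}+5\Lambda .$$
We have $(T/\Lambda)^a\le\Lambda$, so Lemma A.1 bounds the right side of (2) by $3\Lambda+\frac12\log(1/\delta)$. Solving the quadratic inequality gives $\|\Delta\|^2_{G_t+\Lambda I}\le C_\delta\Lambda$. Thus $\|\Delta\|_{V_t}\le\beta$, and Cauchy–Schwarz finishes the proof. ∎

**Proof of the upper bounds in Theorem 1.** Work on the event (2). By Lemma A.2 and Lipschitz continuity, $\Omega_*$ is closed under (1), so $A_t\subseteq\Omega_*$. Moreover $\frac h{1-h}\mathrm{vol}(\Omega_*)\le\bar Z$. Hence $\mathrm{vol}(A_t)\le1/\tau$ and $A_t\subseteq\Omega_t$.

The identity $\det V_{t+1}=(1+\sigma_t^2(z_{t+1})/\lambda)\det V_t$ and Lemma A.1 give
$$\sum_{t<T}\sigma_t^2(z_{t+1})\le2\lambda\log\det V_T\le24\lambda(T/\lambda)^a. \tag{3}$$
Suppose that
$$T\ge C_1N\Lambda(T/\lambda)^a,\qquad C_1=96C_\delta. \tag{4}$$
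Then some $t<T$ has $\sigma_t(z_{t+1})\le\epsilon/(2\alpha\beta)$. By admissibility, $2\beta\sigma_t\le\epsilon$ on $A_t$. So $s(\hat g_t)-\beta\sigma_t\ge s(g)-\epsilon$ on $A_t$, and (1) gives $R_\epsilon(A_t)\subseteq A_t$. Therefore $\bar R_\epsilon\subseteq A_t\subseteq A_T\subseteq\Omega_T$.

Condition (4) is the conjunction of
$$T\ge\lambda(C_1N)^{1/(1-a)}\qquad\text{and}\qquad T^{(1-a-a^2)/(1+a)}\ge C_1N/\lambda^a .$$
This proves the upper bound in part 1. For part 3, take $T=\lceil\lambda(C_1N)^{1/(1-a)}\rceil$. If $\lambda\ge CN^{a/(1-a)}$, then $T\le\lambda^{1+1/a}$, so $\Lambda=\lambda$ and (4) holds. ∎

## Appendix B: Analysis of the Lower Bound

### B.1 The instance

Choose $\eta\in(0,\frac1{10}]$ with $2\eta^{2a}\le a$ and $2\eta\le1-1/\alpha_0$. Two further small constants, $r\le\eta$ and $\zeta$, are fixed in Section B.4, and $\epsilon_0$ is chosen last. Put
$$b=\frac a{1-a},\quad \rho_i^2=i^{-1/b},\quad U=(\zeta N)^{1/(1-a)},\quad m_i=\lceil U(1+i/\lambda)^b\rceil,\quad\mu_i=m_i^{-1/2}.$$
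Since $N\ge\epsilon^{-2}$, we may assume $U\ge1$, $\mu_i\le\eta/4$ and $48\epsilon\le\eta$. Let $D\in\{0,1,\dots,\infty\}$ be largest such that
$$\sum_{i\le D}\frac{\mu_i^2}{r^2\rho_i^2}\le\frac3{16}, \tag{5}$$
and let $T_0=\lambda U(1+D/\lambda)^{1+b}$. We will show that no budget $T\le T_0$ suffices.

**Lemma B.1 (Size of $T_0$).** $T_0$ is at least each of the lower bounds claimed in Theorem 1, under the corresponding hypotheses.

*Proof.* The bound $T_0\ge\lambda U$ gives part 3. Let
$$\omega=1+\frac1b-b=\frac{1-a-a^2}{a(1-a)}.$$
The $i$-th term in (5) is at most $r^{-2}U^{-1}\min\{i^{1/b},\lambda^bi^{\omega-1}\}$.

If $a>\varphi$, then $\omega<0$. Splitting at $i=\lambda$ bounds the infinite series by $C\lambda^{1/a}/U$. So $D=\infty$ when $\lambda\le cN^{a/(1-a)}$.

If $a<\varphi$, the first $k$ terms sum to at most $C\lambda^bk^\omega/U$, so $D+1\ge c(U/\lambda^b)^{1/\omega}$. Since $1+D/\lambda\ge(D+1)/\lambda$,
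$$T_0\ge c\,(U/\lambda^b)^{1+(1+b)/\omega}=c\,(\zeta N/\lambda^a)^{(1+a)/(1-a-a^2)}.\qquad∎$$

**Designs.** Let $e_0,e_1,\dots,f_0,f_1,\dots$ be orthonormal. Define:

- *decoys* $\mathcal D=\{\eta f_0\}\cup\{\eta(f_0+\rho_jf_j):j\ge1\}$;
- *payloads* $\mathcal X=\{0\}\cup\{x_i(q):1\le i\le D,\ |q|\le\mu_i\}$, where $x_i(q)=r\rho_ie_i-2qe_0$;
- the *pool* $\mathcal P=\mathcal D+\mathcal X$;
- *gates* $v_0=32\epsilon f_0-48\epsilon e_0$ and $v_1=48\epsilon e_0$;
- *exits* $w_\chi=v_\chi-18\epsilon f_0$ for $\chi\in\{0,1\}$.

Let $S_0=\mathcal P\cup\{v_0,v_1\}$ and $\mathcal Z=S_0\cup\{w_0,w_1\}$. These sets are compact because $\rho_i,\mu_i\to0$, and every design has norm at most $2\eta$.

Use the norm metric, $L_g=1$, $h=\frac12$ and $\bar Z=2-\epsilon$. Give each exit volume $1$. Give $S_0$ total volume $\epsilon/3$, with an atom at each gate. Then $\tau>\frac12$, so **no generable set contains both exits**.

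**Scores.** There is one score of type 0, and one score of type 1 for each sign sequence $\xi$:
$$\theta^0=\tfrac34f_0,\qquad\theta^\xi=\tfrac34f_0+\tfrac12e_0+\sum_{i\le D}\xi_i\frac{\mu_i}{r\rho_i}e_i .$$
All have norm at most $1$ by (5). Put $o=3\eta/4$. Every decoy $u$ has score $o$, and
$$g^0(u+x_i(q))=o,\qquad g^\xi(u+x_i(q))=o+\xi_i\mu_i-q\in(0,\tfrac12]. \tag{6}$$
Under any score of type $\chi$,
$$g(v_\chi)=24\epsilon,\quad g(v_{1-\chi})=0,\quad g(w_\chi)=10.5\,\epsilon,\quad g(w_{1-\chi})=-13.5\,\epsilon .$$
So $S_0$ is valid, and for small $\epsilon$ we have $\int e^g\le2-3\epsilon+O(\epsilon^2)+\epsilon\le\bar Z$. All these scores are therefore compatible. Also $w_\chi\in R_\epsilon(S_0)$, because
$$s(24\epsilon)-\tfrac{18}4\epsilon-\epsilon=\tfrac12+\tfrac12\epsilon+O(\epsilon^3)>\tfrac12. \tag{7}$$

**Lemma B.2 (Information gain).** The instance has $\gamma_n\le n^a$ for all $n$.

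*Proof.* Take $n$ designs and let $\nu=n\eta^2$. By Hadamard's inequality, $\log\det(I+G_n)$ is at most the sum of the logarithms of the diagonal entries of $I+G_n$. The coordinates $e_0$ and $f_0$ each contribute at most $\log(1+\nu)\le\nu^a/a$.

For $j\ge1$, let $n_j$ designs involve $f_j$, so that $\sum_j n_j\le n$. With $L_j=\max\{1,(\nu^a/j)^{1/b}\}\ge\rho_j^2\nu^{1-a}$,
$$\log(1+n_j\eta^2\rho_j^2)\le\log L_j+n_j\eta^2\rho_j^2/L_j\le\log L_j+n_j\eta^2\nu^{a-1}.$$
Now $\sum_j\log L_j\le b^{-1}\int_0^{\nu^a}\log(\nu^a/x)\,dx=\nu^a/b$. So these coordinates contribute at most $\nu^a/b+\nu^a=\nu^a/a$ in total. The same holds for the $e_i$, $i\ge1$, because $r\le\eta$. Hence $\gamma_n\le2\nu^a/a\le n^a$. ∎

### B.2 A query sequence that hides the type

We define a *script*, which is a query sequence depending only on past labels. It runs in steps $n=1,2,\dots$ of two queries each. Step $n+1$ picks a decoy $u$ maximizing $\sigma_{2n}$ over $\mathcal D$, with ties broken in a fixed order. It picks a payload $x$, queries $u+x$, and then queries $u$.

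Each step either uses an index $i\le D$ or is idle, in which case $x=0$. The indices are fixed in advance, and all steps are idle if $D=0$.

- An odd step uses the least index maximizing $\min\{r^2\rho_i^2,\lambda/k_i\}$, where $k_i$ counts the earlier odd steps that used $i$.
- The even steps use index $1$ for $2m_1$ steps, then index $2$ for $2m_2$ steps, and so on. They are idle once index $D$ is finished.

It remains to choose $q$. Each index $i$ carries a number $\pi$, initially $\frac12$. Write $\bar p=s(o)$ and $p_\pm=s(o\pm\mu_i-q)$. A step with index $i$ uses $x_i(q)$, where $q=q_i(\pi)$ solves
$$\pi p_++(1-\pi)p_-=\bar p. \tag{8}$$
The left side is strictly decreasing in $q$. It is at least $\bar p$ at $q=-\mu_i$ and at most $\bar p$ at $q=\mu_i$. So there is a unique solution in $[-\mu_i,\mu_i]$. After the label $y$ of $u+x_i(q)$ is seen, we update
$$\pi\leftarrow\pi+\pi(1-\pi)(p_+-p_-)\frac{y-\bar p}{\bar p(1-\bar p)}. \tag{9}$$
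By (8), the new value is $\pi p_+/\bar p$ if $y=1$, and $\pi(1-p_+)/(1-\bar p)$ if $y=0$.

**Lemma B.3 (Identical laws).** The labels of the script are i.i.d. Bernoulli$(\bar p)$ under $\theta^0$. They are also i.i.d. Bernoulli$(\bar p)$ under $\theta^\xi$ averaged over independent uniform signs.

*Proof.* The first claim follows from (6). For the second, each label's likelihood involves at most one sign, so the posterior of $\xi$ is a product measure. Update (9) is Bayes' rule, so by induction $\pi$ is the posterior probability that $\xi_i=1$. By (8), every label then has conditional mean $\bar p$ given the earlier labels. ∎

Until Section B.4, probabilities refer to this common law. Let $\pi_{i,k}$ be the value of $\pi$ after $k$ uses of index $i$, and put
$$Y_i=\frac1{m_i}\sum_{k=0}^{m_i-1}(\pi_{i,k+m_i}-\pi_{i,k})^2\in[0,1].$$

**Lemma B.4 (The payloads fluctuate).** We have $|q_i(\pi)-q_i(\pi')|\ge\mu_i|\pi-\pi'|$. Moreover, the event
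$$\mathcal E=\Big\{\textstyle\sum_{i\le j}Y_i\ge j/450-3\ \text{ for all finite }j\le D\Big\}$$
has probability at least $0.95$.

*Proof.* Drop the index $i$. On $[0,\frac12]$ we have $\frac15\le s'\le\frac14$, so $\frac25\mu\le p_+-p_-\le\frac12\mu$. Differentiating (8) gives $q'(\pi)\ge4(p_+-p_-)\ge\mu$.

By (9), $(\pi_k)$ is a martingale whose increments have conditional variance $\pi_k^2(1-\pi_k)^2\Gamma_k$, where
$$\Gamma_k=\frac{(p_+-p_-)^2}{\bar p(1-\bar p)}\in\Big[\tfrac{16}{25}\mu^2,\ \tfrac54\mu^2\Big].$$
This variance is at most $\mu^2/12$, and $m\mu^2=1$. So for $k\le2m$,
$$\mathbb E[\pi_k(1-\pi_k)]=\tfrac14-\mathbb E(\pi_k-\tfrac12)^2\ge\tfrac14-\tfrac16=\tfrac1{12}.$$
By Jensen's inequality, each of the first $2m$ increments has second moment at least $\frac{16}{25}\cdot\frac{\mu^2}{144}=\frac{\mu^2}{225}$. The increments are orthogonal, so $\mathbb EY\ge1/225$. Since $Y\in[0,1]$, we get $\mathbb Ee^{-Y}\le1-\mathbb EY/2\le e^{-1/450}$.

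The $Y_i$ depend on labels at disjoint deterministic sets of times, so they are independent. Thus $\exp(j/450-\sum_{i\le j}Y_i)$ is a nonnegative supermartingale. Ville's inequality gives $\Pr[\mathcal E^c]\le e^{-3}<0.05$. ∎

### B.3 Uncertainty along the script

We use the formula $\sigma_t(z)=\sup_{z'\neq0}\langle z,z'\rangle/\|z'\|_{V_t}$. In particular, $V_t\succeq Lzz^\top$ implies $\sigma_t^2(z)\le1/L$. We also use
$$zz^\top+z'z'^\top\succeq\tfrac12(z-z')(z-z')^\top. \tag{10}$$
Applied to the two queries of each step, with $x^{(k)}$ the payload of step $k$, this gives
$$V_{2n}\succeq I+\frac1{2\lambda}\sum_{k\le n}x^{(k)}x^{(k)\top}. \tag{11}$$

Put $\ell_n=(1+n/\lambda)^{-(1-a)/2}$ and $M_n=\max_{u\in\mathcal D}\sigma_{2n}(u)$.

**Lemma B.5 (Uncertainty bounds).** On $\mathcal E$, for all integers $0\le n\le T_0$ and all $x\in\mathcal X$,
$$M_n\ge c\eta\ell_n,\qquad\sigma_{2n}(e_0)\le C\sqrt{\zeta N}\,\ell_n,\qquad\sigma_{2n}(x)\le C(r^a+U^{-a/2})\,\ell_n .$$
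Here $c$ and $C$ depend only on $a$.

*Proof.* **Decoys.** Let $K=\lceil(1+n/\lambda)^a\rceil$. Some $f_j$ with $1\le j\le K$ appears in at most $2n/K$ queries. Testing its decoy against $z'=f_j$ gives
$$M_n^2\ge\frac{\eta^2\rho_j^2}{1+2n\eta^2\rho_j^2/(K\lambda)}\ge\frac{\eta^2}{K^{1/b}+2n/(K\lambda)}\ge c\eta^2\ell_n^2 .$$

**The coordinate $e_0$.** Let $J$ be the number of indices that the even steps have finished by step $n$. Each $i\le J$ has been used at least $2m_i$ times. For $0\le k<m_i$, pair its uses number $k+1$ and $k+m_i+1$. Their payloads differ by $2(q_i(\pi_{i,k+m_i})-q_i(\pi_{i,k}))e_0$. By (10), (11) and Lemma B.4,
$$V_{2n}\succeq\Big(1+\lambda^{-1}\sum_{i\le J}Y_i\Big)e_0e_0^\top\succeq\frac{1+J/\lambda}{1351}\,e_0e_0^\top .$$

We also have
$$1+n/\lambda\le CU(1+J/\lambda)^{1+b}.$$
If $J=D$, this follows from $n\le T_0$. Otherwise it follows from $n\le4(J+1)m_{J+1}$, together with $(J+1)/\lambda\le1+J/\lambda$ and $m_{J+1}\le2^{1+b}U(1+J/\lambda)^b$. Raising it to the power $1-a$ gives $\ell_n^{-2}\le C\zeta N(1+J/\lambda)$. The second bound follows.

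**Payloads.** Assume $D\ge1$. Let $\Psi=\max_i\min\{r^2\rho_i^2,\lambda/k_i\}\le r^2$, with the counts taken after step $n$. This maximum never increases. So every odd step so far chose an index with $r^2\rho_i^2\ge\Psi$ and current count at most $\lambda/\Psi$.

There are at most $(r^2/\Psi)^b$ such indices, and each was chosen at most $2\lambda/\Psi$ times. Hence $n/\lambda\le4r^{2b}\Psi^{-1-b}$. Also $1\le r^{2b}\Psi^{-1-b}$. Adding these inequalities gives $\Psi\le5r^{2a}\ell_n^2$.

The point $x_i(0)$ has $\sigma_{2n}^2\le r^2\rho_i^2$. If $k_i\ge1$, let $\bar x$ be the average of the payloads at the odd steps that used $i$. By (11) and convexity, $V_{2n}\succeq\frac{k_i}{2\lambda}\bar x\bar x^\top$. So each segment $\{x_i(q):|q|\le\mu_i\}$ contains a point with $\sigma_{2n}^2\le2\Psi$.

Any other point of that segment differs from this one by a multiple of $e_0$ of size at most $4\mu_i\le4U^{-1/2}$. Since $U^{-1/2}\sqrt{\zeta N}=U^{-a/2}$, the triangle inequality and the second bound give the third. ∎

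### B.4 Proof of the lower bounds in Theorem 1

Recall that $\epsilon\sqrt N=\alpha$. By Lemma B.5, we can fix $r$ and $\zeta$, and then $\epsilon_0$, so that on $\mathcal E$, for all $n\le T_0$,
$$\sigma_{2n}(x)\le\eta M_n\quad(x\in\mathcal X),\qquad\sigma_{2n}(48\epsilon e_0)\le\eta\alpha M_n. \tag{12}$$
The $f_0$-component of each gate and exit is a multiple of the decoy $\eta f_0$ by a factor of size at most $1$. Hence
$$\max_{\mathcal Z}\sigma_{2n+1}\le\max_{\mathcal Z}\sigma_{2n}\le(1+\eta\alpha)M_n\le\alpha(1-\eta)M_n ,$$
where the last inequality uses $2\eta\le1-1/\alpha$.

The first query of step $n+1$ has $\sigma_{2n}(u+x)\ge(1-\eta)M_n$. Since $\|u+x\|\le2\eta$ and $V_{2n}\succeq I$, we have $V_{2n+1}\preceq(1+4\eta^2)V_{2n}$. So the second query has $\sigma_{2n+1}(u)\ge(1-\eta)M_n$.

Thus on $\mathcal E$, every scripted query up to time $T_0$ maximizes uncertainty over all of $\mathcal Z$ to within a factor $\alpha$. It also lies in $S_0\subseteq\Omega_t$, whatever the update rule. If $T_0=\infty$, then (3) shows that $\max_{\mathcal Z}\sigma_t\to0$ on $\mathcal E$.

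Our sampler follows the script as long as the scripted query satisfies $\alpha\sigma_t(z_{t+1})\ge\max_{\mathcal Z}\sigma_t$. From the first violation on, it returns a fixed choice of admissible point, which exists because $\alpha>1$. This sampler is always admissible and does not depend on the score.

Fix an update rule and a finite $T\le T_0$. Let $\widetilde\Omega_T$ be the generable set obtained by feeding the rule the uninterrupted script. By Lemma B.3, its law is the same under type 0 and under type 1 with random signs. It never contains both exits, so $\Pr[w_\chi\in\widetilde\Omega_T]\le\frac12$ for some $\chi$.

Couple the actual run to the script, so that they agree up to time $T$ on $\mathcal E$. Under type $\chi$ we obtain
$$\Pr[R_\epsilon(S_0)\subseteq\Omega_T]\le\Pr[w_\chi\in\Omega_T]\le0.55<1-\delta .$$
For $\chi=1$ this is an average over $\xi$, so it holds for some fixed $\xi$. Therefore $T^\star\ge T_0$, and Lemma B.1 completes the proof. ∎

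**Remark (A design space on the line).** Every nonempty compact metric space is a continuous image of a Cantor set. Map a Cantor set of Lebesgue measure $\epsilon/3$ onto $S_0$, and map two further disjoint closed unit intervals to the exits. Pull back the kernel and the distance, adding to the latter a multiple of $|x-x'|$ small enough to preserve (7). The same proof then applies to a continuous kernel on a compact subset of $\mathbb R$ with Lebesgue measure.

## Appendix C: Proofs of the Remaining Results

**Proof of Corollary 2.** For the upper bound, take $\lambda=CN^{a/(1-a)}$ in part 3 of Theorem 1. For the lower bound, part 3 handles $\lambda\ge cN^{a/(1-a)}$. For smaller $\lambda$, part 2 applies if $a>\varphi$. If $a<\varphi$, the second term of part 1 is decreasing in $\lambda$, and it has order $N^{(1+a)/(1-a)}$ at $\lambda=cN^{a/(1-a)}$. ∎

**Proof of Theorem 3.** Run the construction with $\alpha=\alpha_0=2$ and $\eta<\varrho/4$. Replace the pool $\mathcal P$ by $-\mathcal P$, and let the seed be $\{v_0,v_1\}$. Negate the scripted queries and flip their labels before passing them to the script. Since $s(-x)=1-s(x)$, Lemmas B.2–B.5 continue to hold.

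The pool is now invalid under every constructed score, and all these scores remain compatible. The script can query only countably many points, so we may give each of them positive volume while keeping the total volume of the pool and gates at $\epsilon/3$.

While $A_t=S_0$, the process lets $p_t$ be uniform on $S_0$ together with the next scripted query, provided that this query maximizes $\sigma_t$ on that set. It then makes that query, which is within distance $4\eta<\varrho$ of $S_0$. Once either condition fails, the process uses the uniform density on the closure of $A_t$ and queries a maximizer there. This is a $\varrho$-tracking process.

On $\mathcal E$ and up to time $T_0$, (12) bounds the uncertainty of each gate by $(32\epsilon/\eta+2\eta)M_n$. For small $\epsilon$ this is less than $(1-\eta)M_n$. So the scripted query is the maximizer, and the run follows the script until $A_t\ne S_0$.

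Suppose that $\mathcal E$ holds and that $A_t\neq S_0$ for a first time $t\le T_0$. Every point outside $S_0$ is invalid under type 0 or under all scores of type 1. For each type $\chi$, soundness bounds by $\delta$ the probability, under type $\chi$, that this happens with a point invalid for $\chi$. By Lemma B.3, these two events have the same probabilities under $\theta^0$.

Hence under $\theta^0$, with probability at least $0.95-2\delta$, we have $A_t=S_0$ and $w_0\notin\Omega_t$ for all $t\le T_0$. Since $w_0\in R_\epsilon(S_0)$ and $T_0\ge T_1$, the theorem follows. ∎
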